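\documentclass{article}
\usepackage{times,fullpage,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Near-Optimal Regret in Adversarial Kernel Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhang2026} proved that exponential weights with a regularized estimator has regret $O(B\sqrt{T\,d_*(1/T)\log|\X|})$ in adversarial kernel bandits, where $d_*$ is the effective dimension. We give a one-page proof of their main theorem. It covers the same algorithm and the full range of parameters, and it removes one of the five terms in the bound. The proof reads the bias and the variance of the estimator off one reproducing identity, and then compares the weight update with a quadratic polynomial. Exploration enters only in this comparison. If the polynomial itself is used as the update, the same bound holds with no exploration, no optimal design and no condition on the parameters. This version also has a high-probability guarantee against adaptive adversaries.
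\end{abstract}

\section{Introduction}

In an adversarial kernel bandit, a learner plays one action per round and sees only the loss of that action. The loss function may change arbitrarily between rounds, provided that it stays in a ball of a reproducing kernel Hilbert space (RKHS). The first guarantees for this problem \citep{chatterji2019,takemori2021} were polynomially suboptimal for Mat\'ern kernels. \citet{zhang2026} and \citet{iwazaki2026} independently closed the gap, up to logarithmic factors. Both run exponential weights on a ridge-regularized loss estimator, correct for its bias, and mix in an exploration distribution.

The proof of \citet{zhang2026} divides the regret into five parts and bounds them with six lemmas. It also imports the regret bound for exponential weights and a comparison between regularized G-optimal and D-optimal designs. This leads to the following question:
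\begin{quote}\centering
\emph{How much of this machinery does the regret bound need?}
\end{quote}

\paragraph{Contributions.}
We prove Theorem~1 of \citet{zhang2026} for their unchanged algorithm, with a smaller bound (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:main-proof}. Beyond elementary inequalities, it uses only the minimax theorem on a product of two simplices. There is no five-part decomposition, no spectral computation of the variance and no D-optimal design.

The proof reduces the theorem to two properties of the factor $m_t(x)$ that multiplies the weight of action $x$. It must lie below an explicit quadratic $P_t(x)$ in the loss estimate, and its expected logarithm must be at least $-\eta$ times the true loss, where $\eta$ is the learning rate. The exploration distribution and both hypotheses of the theorem serve only to make $m_t\le P_t$ true. Taking $m_t=P_t$ therefore removes all of them, along with the minimax theorem (Theorem~\ref{thm:quad}). For this update the same calculation gives a high-probability bound (Corollary~\ref{cor:hp}), which \citet{zhang2026} list as a direction for future work.

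\section{Related Works}

\paragraph{Adversarial kernel bandits.}
The algorithm in Theorem~\ref{thm:main}, including the correction that cancels the comparator's bias, is due to \citet{zhang2026} and, with a different exploration distribution, to \citet{iwazaki2026}. Theirs are the only proofs of this rate that we know, and Iwazaki describes the two analyses as almost identical. Appendix~\ref{app:compare} compares them with ours.

\paragraph{Adversarial linear bandits.}
We use the telescoping potential of Exp3 \citep{auer2002}, which was carried over to linear losses by \citet{dani2007} and \citet{bubeck2012}. Bonuses proportional to the leverage score appear in \citet{bartlett2008} and \citet{zimmert2022}. The closest precedent for Theorem~\ref{thm:quad} is the work of \citet{dai2023}, whose magnitude-reduced estimator already removes explicit exploration from linear bandits. They modify the estimator, whereas we modify the update. Polynomial updates go back at least to the Prod algorithm \citep{cesabianchi2007}. Bounding the reciprocal of one positive quadratic by another is the device behind the mean estimator of \citet{catoni2012}.

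\paragraph{Stochastic kernel bandits and optimal design.}
\citet{camilleri2021} analyze the regularized estimator, combine it with robust mean estimation, and prove a regularized form of the design bound of \citet{kiefer1960}. We reprove what we need from that work. Our argument for the design bound follows the game-theoretic approach of \citet{karlin1966}. The division of a leverage score into a variance part and a bias part is familiar from Gaussian process regression \citep{vakili2021}. For variational descriptions of leverage scores, see \citet{pauwels2018}.

\section{Problem Setup}

\paragraph{Kernels and RKHS.}
As in \citet{zhang2026}, the action set $\X$ is finite. Let $\K$ be a positive semidefinite kernel on $\X$ with RKHS $\Hs$, and let $\Phi(x)=\K(\cdot,x)$. Thus $\Hs$ is a finite-dimensional space of functions, and $f(x)=\ip{f}{\Phi(x)}_\Hs$ for $f\in\Hs$. Any other feature map for $\K$ gives the same problem after projection onto the span of the features.

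Let $\Delta$ be the set of distributions on $\X$. For nonnegative weights $p$ on $\X$, not necessarily of total mass one, write
\[
p[f]=\sum_{x}p(x)f(x),\qquad \Sigma(p)=\sum_x p(x)\,\Phi(x)\Phi(x)^\top .
\]
The \emph{effective dimension} at scale $\rho>0$ is
\[
d_*(\rho)=\max_{\mu\in\Delta}\Tr\big((\Sigma(\mu)+\rho I)^{-1}\Sigma(\mu)\big).
\]
We also write $\|f\|_A^2=\ip{f}{Af}_\Hs$.

\paragraph{Learning protocol.}
An adversary fixes loss functions $\ell_1,\dots,\ell_T\in\Hs$ in advance. In round $t$, the learner draws $x_t$ from a distribution $p_t$ and observes $y_t=\ell_t(x_t)$. We write $\E_t$ for the expectation over this draw, given everything that precedes it. With $x_*$ a minimizer of $\sum_t\ell_t$, the regret is
\[
\Reg_T=\E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x_*)\big).
\]

\begin{assumption}\label{ass:bounded}
We have $\K(x,x)\le1$ for all $x$, and $\|\ell_t\|_\Hs\le B$ for all $t$, where $B>0$. In particular, $|\ell_t(x)|\le B$.
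\end{assumption}

\section{Multiplicative Weights with Regularized Estimator}

\subsection{The Algorithm}

\paragraph{Estimator and correction.}
Fix $\eta,\lambda>0$ and let $A_t=(\Sigma(p_t)+\lambda I)^{-1}$. The \emph{leverage score} of $x$ in round $t$ is $s_t(x)=\|\Phi(x)\|_{A_t}^2$. Define
\begin{equation}\label{eq:defs}
z_t(x)=\eta\,y_t\ip{\Phi(x)}{A_t\Phi(x_t)}_\Hs,\qquad
a_t(x)=\eta B\sqrt{\lambda s_t(x)},\qquad
v_t(x)=\eta^2B^2s_t(x).
\end{equation}
Here $z_t(x)$ estimates $\eta\ell_t(x)$. We will see that $a_t(x)$ bounds its bias and $v_t(x)$ bounds its second moment. Both $a_t$ and $v_t$ are known before $x_t$ is drawn.

\paragraph{Two updates.}
Algorithm~\ref{alg:mw} can be run with either of two positive multipliers:
\begin{align}
\text{exponential:}\qquad m_t&=\exp(a_t-z_t),\label{eq:exp}\\
\text{quadratic:}\qquad m_t&=P_t:=1-z_t+z_t^2+3a_t+v_t.\label{eq:quad}
\end{align}
The loss proxy of \citet{zhang2026} is $\widehat\ell_t=(z_t-a_t)/\eta$, so the exponential update gives exactly their Algorithm~1.

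\begin{algorithm}[ht]
\caption{Multiplicative weights with regularized estimator}\label{alg:mw}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, $\lambda>0$, $\gamma\in[0,1]$.
\STATE Let $q_1$ be uniform on $\X$. If $\gamma>0$, let $\nu_G$ minimize $\max_x\|\Phi(x)\|^2_{(\Sigma(\nu)+(\lambda/\gamma)I)^{-1}}$ over $\nu\in\Delta$.
\FOR{$t=1,\dots,T$}
\STATE Draw $x_t$ from $p_t=(1-\gamma)q_t+\gamma\nu_G$ (from $p_t=q_t$ if $\gamma=0$) and observe $y_t$.
\STATE Compute $m_t$ and set $q_{t+1}(x)=q_t(x)\,m_t(x)/q_t[m_t]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Guarantees}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:bounded} hold, and let $\eta,\lambda>0$ and $\gamma\in(0,1]$ satisfy $\lambda\le1/(2\eta B)$ and $d_*(\lambda/\gamma)\le\gamma/(2\eta B)$. With the exponential update, Algorithm~\ref{alg:mw} has regret
\begin{equation}\label{eq:bound}
\Reg_T\le\frac{\log|\X|}{\eta}+2B^2\eta\,d_*(\lambda)T+4BT\sqrt{\lambda d_*(\lambda)}+2\gamma BT .
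\end{equation}
\end{theorem}

Theorem~1 of \citet{zhang2026} has these hypotheses together with $\lambda\le1$. Its bound is the right-hand side of \eqref{eq:bound} plus the nonnegative quantity $2\lambda B^2\eta\,d_*(\lambda)T+BT\sqrt{\lambda\gamma\,d_*(\lambda/\gamma)}$, so it follows from Theorem~\ref{thm:main}. Their rates for particular kernels come from estimating $d_*$ in that bound, and they carry over unchanged.

\begin{theorem}\label{thm:quad}
Let Assumption~\ref{ass:bounded} hold. With the quadratic update and $\gamma=0$, Algorithm~\ref{alg:mw} satisfies \eqref{eq:bound} for all $\eta,\lambda>0$.
\end{theorem}

The next two results are proved in Appendix~\ref{app:details}.

\begin{corollary}\label{cor:tuned}
Let Assumption~\ref{ass:bounded} hold with $\K\ne0$. Put $\lambda=1/T$, $D=d_*(\lambda)$, $L=\log(e|\X|)$ and $\eta=\frac1{2B}\sqrt{L/(DT)}$. The exponential update with $\gamma=\min\{1,\sqrt{DL/T}\}$ gives $\Reg_T\le9B\sqrt{DTL}$. The quadratic update with $\gamma=0$ gives $\Reg_T\le7B\sqrt{DTL}$.
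\end{corollary}

\begin{corollary}\label{cor:hp}
In the setting of Theorem~\ref{thm:quad}, suppose that $\eta B\le1$, and allow $\ell_t$ to depend on $x_1,\dots,x_{t-1}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^Ty_t-\min_{x}\sum_{t=1}^T\ell_t(x)\le
\frac{2\log(3|\X|/\delta)}{\eta}+2B^2\eta\,d_*(\lambda)T+4BT\sqrt{\lambda d_*(\lambda)}+B\sqrt{2T\log(3/\delta)}.
\]
\end{corollary}

\section{Regret Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

For nonnegative weights $p$, give $\Hs$ the inner product
\[
\ip{f}{g}_p=p[fg]+\lambda\ip{f}{g}_\Hs=\ip{f}{(\Sigma(p)+\lambda I)g}_\Hs .
\]
Its reproducing kernel is $k_x=(\Sigma(p)+\lambda I)^{-1}\Phi(x)$. That is,
\begin{equation}\label{eq:repro}
f(x)=\ip{f}{k_x}_p\qquad\text{for all }f\in\Hs .
\end{equation}
Put $s_p(x)=k_x(x)=\|k_x\|_p^2$. For $p=p_t$ we have $s_p=s_t$ and $z_t(x)=\eta y_tk_x(x_t)$. By the definition of $d_*$, for all $\mu\in\Delta$ and $\theta>0$,
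\begin{equation}\label{eq:trace}
\mu[s_{\theta\mu}]=\Tr\big((\theta\Sigma(\mu)+\lambda I)^{-1}\Sigma(\mu)\big)\le d_*(\lambda/\theta)/\theta .
\end{equation}

\begin{lemma}[Moments]\label{lem:moments}
For all $t$ and $x$, we have $\E_t z_t(x)^2\le v_t(x)$ and $|\E_t z_t(x)-\eta\ell_t(x)|\le a_t(x)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:repro} with $p=p_t$, first to $f=k_x$ and then to $f=\eta\ell_t$:
\[
s_t(x)=\E_t k_x(x_t)^2+\lambda\|k_x\|_\Hs^2,\qquad
\eta\ell_t(x)=\E_t z_t(x)+\eta\lambda\ip{\ell_t}{k_x}_\Hs .
\]
The first identity and $|y_t|\le B$ give the first claim. That identity also gives $\lambda\|k_x\|_\Hs\le\sqrt{\lambda s_t(x)}$, so the second claim follows from the second identity by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[Potential]\label{lem:potential}
Algorithm~\ref{alg:mw} satisfies \eqref{eq:bound} whenever, for all $t$ and $x$,
\[
\text{\rm(i)}\quad \E_t\log m_t(x)\ge-\eta\ell_t(x),
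\qquad\qquad
\text{\rm(ii)}\quad m_t(x)\le P_t(x).
\]
\end{lemma}

\begin{proof}
For every $x$, the update telescopes:
\begin{equation}\label{eq:telescope}
\sum_{t=1}^T\big(\log m_t(x)-\log q_t[m_t]\big)=\log\frac{q_{T+1}(x)}{q_1(x)}\le\log|\X| .
\end{equation}
By (ii) and Lemma~\ref{lem:moments}, $\E_tm_t\le1-\eta\ell_t+2v_t+4a_t$ pointwise. By \eqref{eq:trace}, $p_t[s_t]\le d_*(\lambda)$, and hence $p_t[\sqrt{s_t}]\le\sqrt{d_*(\lambda)}$. Since $(1-\gamma)q_t\le p_t$, we obtain
\begin{equation}\label{eq:normalizer}
(1-\gamma)\big(\E_t\,q_t[m_t]-1+\eta\,q_t[\ell_t]\big)\le p_t[2v_t+4a_t]\le\eta\varepsilon,
\qquad
\varepsilon:=2B^2\eta\,d_*(\lambda)+4B\sqrt{\lambda d_*(\lambda)} .
\end{equation}
Take expectations in \eqref{eq:telescope} at $x=x_*$ and multiply by $(1-\gamma)/\eta$. Then (i), the inequality $\log u\le u-1$ and \eqref{eq:normalizer} give
\[
(1-\gamma)\,\E\sum_{t=1}^T\big(q_t[\ell_t]-\ell_t(x_*)\big)\le\frac{\log|\X|}{\eta}+\varepsilon T .
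\]
The remaining mass $\gamma$ of $p_t$ adds at most $2\gamma B$ to the regret in each round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\log m_t=a_t-z_t$, so (i) is immediate from Lemma~\ref{lem:moments}. It remains to check (ii).

By \eqref{eq:repro}, $2f(x)-\|f\|_p^2=s_p(x)-\|f-k_x\|_p^2$. Therefore $s_p(x)=\max_{f\in\Hs}\{2f(x)-\|f\|_p^2\}$. This is a maximum of nonincreasing affine functions of $p$, so it is nonincreasing and convex in $p$. It is also continuous, since $\lambda>0$. The minimax theorem \citep{sion1958} states that $\min_\nu\max_\mu F=\max_\mu\min_\nu F$ for any continuous $F(\nu,\mu)$ on $\Delta\times\Delta$ that is convex in $\nu$ and concave in $\mu$. The objective that defines $\nu_G$ equals $\gamma\max_xs_{\gamma\nu}(x)$, and $p_t\ge\gamma\nu_G$. Hence
\begin{align*}
\max_x s_t(x)\le\max_x s_{\gamma\nu_G}(x)
&=\min_{\nu\in\Delta}\max_{\mu\in\Delta}\mu[s_{\gamma\nu}]
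=\max_{\mu\in\Delta}\min_{\nu\in\Delta}\mu[s_{\gamma\nu}]\\
&\le\max_{\mu\in\Delta}\mu[s_{\gamma\mu}]
\le\frac{d_*(\lambda/\gamma)}{\gamma}\le\frac1{2\eta B},
\end{align*}
where the last two steps use \eqref{eq:trace} and the hypothesis.

For $p=p_t$, Cauchy--Schwarz gives $|k_x(x_t)|=|\ip{k_x}{k_{x_t}}_p|\le\sqrt{s_t(x)s_t(x_t)}$, so $|z_t|\le1/2$. The hypothesis on $\lambda$ gives $a_t\le1/2$. Finally, $\exp$ is $3$-Lipschitz on $(-\infty,1]$, and $e^{-z}\le1-z+z^2$ for $|z|\le1$. Thus
\[
m_t=e^{a_t-z_t}\le e^{-z_t}+3a_t\le1-z_t+z_t^2+3a_t\le P_t .
\]
This is (ii), and Lemma~\ref{lem:potential} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quad}}

Now (ii) holds by definition, and we check (i). Suppose first that $\eta B\le1$. Fix $t$ and $x$, and drop them from the notation. Write $P=Q+3b$, where $Q=1-z+z^2>0$ and $b=a+v/3$. The identity
\[
Q\cdot(1+z+z^2/3)=1+z^2(1+z)^2/3
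\]
shows that $1/Q\le1+z+z^2/3$ for every real $z$. By Lemma~\ref{lem:moments}, $\E_t[1/Q]\le1+\eta\ell+b\le e^{\eta\ell+b}$.

The map $r\mapsto r/(1+3br)$ is increasing and concave on $(0,\infty)$, does not depend on $x_t$, and sends $1/Q$ to $1/P$. Jensen's inequality therefore gives
\begin{equation}\label{eq:harmonic}
\E_t[1/P]\le\frac1{e^{-\eta\ell-b}+3b}\le e^{\eta\ell}.
\end{equation}
The last step holds because $e^{-\eta\ell-b}\ge e^{-\eta\ell}(1-b)$ and $e^{-\eta\ell}\le e<3$. Hence $\E_t\log P\ge-\log\E_t[1/P]\ge-\eta\ell$. This is (i), and Lemma~\ref{lem:potential} applies.

If $\eta B>1$, every algorithm satisfies \eqref{eq:bound}. To see this, let $\kappa=\max_x\|\Phi(x)\|_\Hs\le1$ and $D=d_*(\lambda)$. A point mass shows that $D\ge\kappa^2/(\kappa^2+\lambda)$. Thus $\kappa^2\le D\kappa+\lambda D$, and so $\kappa\le D+\sqrt{\lambda D}$. For any algorithm, then,
\begin{equation}\label{eq:trivial}
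\Reg_T\le2B\kappa T\le2BT\min\{1,\,D+\sqrt{\lambda D}\},
\end{equation}
which implies \eqref{eq:bound} when $\eta B>1$. \qed

\section{Conclusion}

The effective-dimension regret bound follows from a reproducing identity and a telescoping sum. Optimal design is used only to keep an exponential below a quadratic, and a learner that updates with the quadratic can do without it. Both updates, implemented directly, invert a matrix of order up to $|\X|$ in each round. We have not examined whether the Nystr\"om approximation of \citet{iwazaki2026} extends to the quadratic update.

\appendix

\section{Proofs of the Corollaries}\label{app:details}

\subsection{Proof of Corollary~\ref{cor:tuned} (Tuning)}

With the stated parameters, the four terms of \eqref{eq:bound} are at most $2$, $1$, $4$ and $2$ times $B\sqrt{DTL}$. For the quadratic update the last term is zero, and Theorem~\ref{thm:quad} gives the claim.

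For the exponential update, suppose first that $DL\le T$ and $L\le DT$. Then $1/(2\eta B)\ge1\ge\lambda$. Also $\gamma/(2\eta B)=D\ge d_*(\lambda/\gamma)$, because $d_*$ is nonincreasing. So Theorem~\ref{thm:main} applies. In the remaining cases we use \eqref{eq:trivial}. If $DL>T$, then $\Reg_T\le2BT\le2B\sqrt{DTL}$. If $L>DT$, then $\Reg_T\le2BDT+2B\sqrt{DT}\le4B\sqrt{DTL}$. \qed

\subsection{Proof of Corollary~\ref{cor:hp} (High Probability)}

Inequalities \eqref{eq:normalizer} and \eqref{eq:harmonic} need only that $\ell_t$ is fixed before $x_t$ is drawn, so they hold for an adaptive adversary. With $\gamma=0$, the first gives $\E_t\,q_t[P_t]\le\exp(\eta\varepsilon-\eta q_t[\ell_t])$. By successive conditioning, each of the products
\[
U=\prod_{t=1}^Tq_t[P_t]\,e^{\eta q_t[\ell_t]-\eta\varepsilon},
\qquad
V_x=\prod_{t=1}^T\frac{e^{-\eta\ell_t(x)}}{P_t(x)}\quad(x\in\X)
\]
has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-2\delta/3$ we have $U\le3/\delta$ and $V_x\le3|\X|/\delta$ for all $x$. On this event, \eqref{eq:telescope} gives, for every $x$,
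\[
\eta\sum_{t=1}^T\big(q_t[\ell_t]-\ell_t(x)-\varepsilon\big)
=\log(UV_x)+\sum_{t=1}^T\log\frac{P_t(x)}{q_t[P_t]}
\le2\log\frac{3|\X|}{\delta}.
\]
Since $y_t\in[-B,B]$ and $\E_ty_t=q_t[\ell_t]$, the Azuma--Hoeffding inequality gives $\sum_t(y_t-q_t[\ell_t])\le B\sqrt{2T\log(3/\delta)}$ with probability at least $1-\delta/3$. Combining the two bounds proves the claim. \qed

\section{Further Discussion of the Existing Proofs}\label{app:compare}

\subsection{The Proof of \citet{zhang2026}}

Our proof of Theorem~\ref{thm:main} concerns their algorithm and keeps its underlying ideas: a logarithmic potential, an optimistic loss estimate, and exploration that bounds this estimate. The table shows what becomes of each step of their analysis, using their lemma numbers on the left.

\begin{center}
\begin{tabular}{p{0.50\textwidth}p{0.42\textwidth}}
\toprule
Step in \citet{zhang2026} & Here\\
\midrule
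Five-part regret decomposition & Not needed\\[3pt]
Conditional mean, bias operator and two residual bounds (Lemmas 1, 2 and 4) & Identity \eqref{eq:repro} at $f=\eta\ell_t$, averaged in \eqref{eq:normalizer}\\[3pt]
Variance through the spectrum of $(A_t\Sigma(p_t))^2$ (Lemma 7) & Identity \eqref{eq:repro} at $f=k_x$\\[3pt]
Imported exponential-weights bound (in Lemma 3) & The telescoping sum \eqref{eq:telescope} and condition (ii)\\[3pt]
Estimated cost of exploration, with a second bound on the comparator's correction (in Lemma 3) & Not needed\\[3pt]
Range bound through an imported comparison with D-optimal design (Lemma 5) & Exchange $\min$ and $\max$, then set $\nu=\mu$. Not needed for Theorem~\ref{thm:quad}\\
\bottomrule
\end{tabular}
\end{center}

Their term $BT\sqrt{\lambda\gamma\,d_*(\lambda/\gamma)}$ comes from measuring the cost of exploration with the estimated losses. It disappears when that cost is measured with the true losses.

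\subsection{The Proof of \citet{iwazaki2026}}

Theorem~3.1 of \citet{iwazaki2026} has the same four-term shape as \eqref{eq:bound}. It is stated for the maximum information gain and for a greedily constructed exploration distribution. In addition to the Exp3 analysis, its proof uses a matrix Jensen inequality to compare leverage scores with Gaussian process posterior variances, the information-gain bound on sums of those variances, and the analysis of maximum variance reduction. None of these three tools is used here, because \eqref{eq:trace} controls both the average and, after the minimax step, the maximum of the leverage scores.

\end{document}
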